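\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,physics}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bigO}{\mathcal{O}}

\title{The price of autonomy in Hamiltonian certification\\ and changepoint detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A device that checks its own calibration has no trusted implementation of its target Hamiltonian.
Flammia et al.\ showed that it can still detect a drift of normalized Frobenius norm $\epsilon$ on $n$ qubits in total evolution time $\bigO(nM/\epsilon^2)$, where $M$ bounds the operator norms.
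We prove that, in the worst case, the factor $M/\epsilon^2$ survives far stronger control than they allow.
Each experiment may use unlimited single-qubit gates, ancillas, controlled and inverse evolution, and up to $G$ two-qubit gates.
It ends with an arbitrary readout, from which only classical information returns to later experiments.
Let $R=M/\epsilon\ge 28$.
If $m/\log^8 m$ exceeds a constant multiple of $GR^2+R^6$, there are two nonlocal $m$-sparse Hamiltonians on at most $\log_2 m$ qubits, at distance $\Theta(\epsilon)$, that take time $\Omega(M/\epsilon^2)$ to distinguish even when both are known.
With $\bigO(mR^2)$ two-qubit gates the same pair takes time $\bigO(1/\epsilon)$.
The lower bound also holds for changepoint detection delay, unless the mean time to a false alarm is at most ten times the delay.
We further determine the trade-off between time and the description length of the control.
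If experiments are selected from the best fixed list of $2^S$ experiments, with $n$ large and $10n\le S\le 2^n$, the worst-case time to distinguish two known Hamiltonians is $\Theta(\min\{M/\epsilon^2,\sqrt{2^n/S}/\epsilon\})$.
\end{abstract}

\section{Introduction}

The standard way to amplify a small drift $H-H_0$ is to cancel the intended dynamics.
Interleaving the device's evolution with a trusted implementation of $e^{iH_0t}$ leaves only the drift, which then accumulates coherently~\cite{CPR}.
This step underlies certification protocols that detect a drift of size $\epsilon$ in time $\bigO(1/\epsilon)$, either with inverse evolution~\cite{Gao} or for local Hamiltonians~\cite{Bluhm}.

Flammia, Khitrin, Ma, Sikora, Tong and Zheng~\cite{FKMSTZ} pointed out that this step is circular when the purpose is recalibration: whoever can run $H_0$ reliably has no need of the device under test.
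They introduced \emph{autonomous} certification and gave a protocol with product inputs, uninterrupted evolution, and the adaptive single-qubit measurements of~\cite{GHO}.
On $n$ qubits it takes time $\bigO(nM\ln(1/\delta)/\epsilon^2)$, where $M$ bounds the operator norms and $\delta$ is the failure probability.

Their model gives up much more than $e^{iH_0t}$.
It also excludes ancillas, entangled inputs and measurements, controlled and inverse evolution, and pulses during the evolution.
Some of these resources would be consistent with autonomy.
For example, single-qubit gates are already trusted, and one could use them to decouple most of $H_0$, or to steer the device's own interactions into useful entangling gates.

We ask whether any such control can replace a trusted implementation of the target.
In the worst case it cannot.
There are targets with $m$ Pauli terms for which improving on $M/\epsilon^2$ by more than a constant takes about $m$ trusted two-qubit gates in a single experiment, up to factors polynomial in $M/\epsilon$ and $\log m$.
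Up to the same kind of factors, this is the cost of simulating $H_0$ term by term.

\subsection{Main results}

Let $d=2^n$ and $\norm{A}_F^2=\Tr(A^\dagger A)/d$.
We write $\norm{A}$ for the operator norm and $\log$ for the base-two logarithm.
A Hamiltonian is $m$-sparse if it has at most $m$ Pauli terms.
A pair of traceless Hamiltonians $H_0,H_1$ is \emph{admissible} if
\begin{equation}
\norm{H_0},\norm{H_1}\le M,\qquad \norm{H_1-H_0}_F\ge\epsilon .
\end{equation}
The convention of~\cite{FKMSTZ} that Pauli coefficients are at most $1$ holds if time is measured in units with $M\le1$.

A certification protocol for the target $H_0$ must distinguish it from every admissible $H_1$, whatever its passing threshold.
Our lower bounds concern this easier problem, in which both Hamiltonians are known.

\begin{definition}[Experiment]\label{def:experiment}
An experiment $E$ acts on the $n$ system qubits and a finite workspace, and prepares
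\begin{equation}
\ket{\psi_E(H)}=V_r\,e^{-i\tau_rH\otimes B_r}\,V_{r-1}\cdots V_1\,e^{-i\tau_1H\otimes B_1}\,V_0\ket{0}.
\end{equation}
The $V_j$ are unitaries, the $B_j$ are Hermitian workspace operators of norm at most $1$, and $\tau_j\ge0$.
The \emph{duration} of $E$ is $\sum_j\tau_j$.
We call $E$ a \emph{$G$-gate experiment} if the workspace consists of qubits, all $B_j$ act on one designated qubit, and the $V_j$ are circuits of arbitrary one- and two-qubit gates containing at most $G$ two-qubit gates in total.
\end{definition}

The choices $B_j=I$, $-I$ and $\pm\ketbra{1}$ give forward, inverse and controlled evolution.

\begin{definition}[Protocol]\label{def:protocol}
In each step, a protocol selects an experiment as a function of its classical record and runs it on fresh registers.
A \emph{readout} then applies an arbitrary quantum instrument, with countably many outcomes, to the output and to the readout's own quantum memory.
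The outcome is appended to the record.
Random bits are part of the record, which also determines when to stop and what to answer.
All these choices may depend on complete descriptions of $H_0$ and $H_1$.
The protocol has \emph{total evolution time} at most $T$ if the durations sum to at most $T$ on every run.
A \emph{$G$-gate protocol} uses only $G$-gate experiments.
\end{definition}

The protocol of~\cite{FKMSTZ} is a $0$-gate protocol.
A general $G$-gate protocol may also use:
\begin{enumerate}[label=\alph*)]
\item Any number of instantaneous single-qubit gates during the evolution,
\item Any number of ancillas,
\item Controlled and inverse evolution under the device's Hamiltonian,
\item $G$ perfect two-qubit gates in every experiment, for preparation or control,
\item Collective measurements, and even a noiseless copy of the target, at the readout.
\end{enumerate}
Throughout, $c,C>0$ and $n_0$ denote universal constants.

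\paragraph{Certification:}
Our first result shows that these resources do not improve the worst-case dependence on $M$, $\epsilon$ or $\delta$.

\begin{theorem}[Certification with limited entangling control]\label{thm:gates}
Let $R=M/\epsilon\ge28$, and let $G\ge0$ and $m\ge2$ be integers.
In each of the following cases there is an admissible pair of $m$-sparse Hamiltonians on at most $\log m$ qubits, with $\norm{H_1-H_0}\le28\epsilon$, that has the stated property.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $m/\log^8m\ge C(GR^2+R^6)$, then every $G$-gate protocol that distinguishes the pair with error at most $1/3$ has
\[
T\ge \frac{cM}{\epsilon^2}.
\]
\item If $0<\delta\le1/3$ and $m/\log^8m\ge C(G+1)(R/\delta)^8$, then every $G$-gate protocol that distinguishes the pair with error at most $\delta$ has
\[
T\ge \frac{cM\ln(1/\delta)}{\epsilon^2}.
\]
\end{enumerate}
\end{theorem}

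The bounds persist on larger systems, since idle qubits count as workspace.
Thus the evolution time of~\cite{FKMSTZ} is optimal in this larger model up to its factor $n$.
For the smallest hard instances that factor is only $\bigO(\log((G+1)R/\delta))$.

The theorem is sharp in two ways (Proposition~\ref{prop:upper}).
With an unrestricted readout, $G=n$ gates achieve $T=\bigO(M\ln(1/\delta)/\epsilon^2)$.
With $G=\bigO(mR^2)$ gates, the hard pair can be distinguished in time $\pi/\epsilon$.
For large $m$, the passage from $M/\epsilon^2$ to $1/\epsilon$ therefore takes place between gate budgets of order $m/(R^2\log^8m)$ and $mR^2$.
If $R$ is polynomial in the number $n$ of qubits of the hard pair, both budgets equal $2^n$ up to factors polynomial in $n$.

\paragraph{Description length:}
The obstruction is the amount of information about the Hamiltonians that one experiment can carry.
A \emph{library} is a set of experiments, of any gate complexity, fixed before the pair is revealed.
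It may depend on $n$, $M$ and $\epsilon$.
Selecting from a library of size $2^S$ amounts to running an $S$-bit program in each experiment.

\begin{theorem}[Time versus description length]\label{thm:library}
Let $n\ge n_0$ and $M\ge28\epsilon$, let $1\le S\le2^n$ be an integer, and put
\begin{equation}
T_*=\min\left\{\frac{M}{\epsilon^2},\ \frac1\epsilon\sqrt{\frac{2^n}{S}}\right\}.
\end{equation}
\begin{enumerate}[label=\textup{(\alph*)}]
\item For every library of size at most $2^S$, there is an admissible $n$-qubit pair such that every protocol using the library needs $T\ge cT_*$ to distinguish it with error at most $1/3$.
\item If $S\ge10n$, there is a library of size at most $2^S$ with which every known admissible $n$-qubit pair can be distinguished with error at most $1/3$ and $T\le CT_*$.
\end{enumerate}
\end{theorem}

\paragraph{Changepoint detection:}
We measure delay by Lorden's worst-case criterion~\cite{Lorden}, as in~\cite{FKMSTZ}, adapted to steps of unequal duration.

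\begin{definition}[Detector and delay]\label{def:detector}
A $G$-gate detector is a $G$-gate protocol that runs until it raises an alarm.
We require its accumulated evolution time to diverge on every run that never stops.
With a changepoint at $\nu$, the first $\nu$ steps use $H_0$ and all later steps use $H_1$.
The \emph{delay} $D$ is the supremum of the conditional expected evolution time from the end of step $\nu$ to the alarm.
The supremum is over all $\nu\ge0$ and all records of the first $\nu$ steps that have positive probability and contain no alarm.
We write $\E_\infty[T]$ for the expected evolution time to an alarm when there is no change.
\end{definition}

\begin{theorem}[Detection delay]\label{thm:delay}
Under the hypotheses of Theorem~\ref{thm:gates}\textup{(a)}, and for the same pair, every $G$-gate detector satisfies
\begin{equation}
D\ge\min\left\{\frac{cM}{\epsilon^2},\ \frac{\E_\infty[T]}{10}\right\}.
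\end{equation}
\end{theorem}

The detector of~\cite{FKMSTZ} has delay $\bigO(nM\ln(M\E_\infty[T])/\epsilon^2)$.
Theorem~\ref{thm:delay} accounts for the factor $M/\epsilon^2$.
It cannot contain the logarithm, because an $n$-gate detector with an unrestricted readout has delay $\bigO(M/\epsilon^2)$ and never raises an alarm when $H=H_0$ exactly.

\paragraph{Scope:}
The hard pairs are obtained by a random choice, and their terms may act on all $\Theta(\log m)$ qubits.
We make no claim about targets of constant locality, and we do not decide whether the factor $n$ in~\cite{FKMSTZ} is needed.
Measurement and feedback \emph{within} an experiment are covered only when their unitary implementation fits the gate budget or belongs to the library.
The exponents in the conditions on $m$ are not claimed to be optimal.

\subsection{Comparison to earlier lower bounds}

For uninterrupted evolution, a bound of order $M/\epsilon^2$ already follows from a drift that rotates the eigenbasis of $H_0$~\cite{DOS,ZG}.
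Dutkiewicz, O'Brien and Schuster~\cite{DOS} and Hu et al.~\cite{Hu} also prove learning bounds in terms of the number of interleaved operations.
These place no constraint on protocols with unlimited single-qubit pulses.

The closest work on gate counts is by Li, He and Yang~\cite{LHY}.
For estimating certain Hamiltonian families with $G$ intermediate gates per experiment, they prove $(1+G/r)T=\Omega(1/\epsilon^2)$.
Here $r$ is the number of sensing qubits that the control must touch in order to help, so the full $1/\epsilon^2$ bound extends at most to $G=\bigO(n)$.
Theorem~\ref{thm:gates} keeps the full bound for $G$ exponential in $n$, with single-qubit gates free.
Unlike their bound, ours charges state preparation to $G$.

Escudero Guti\'errez, Lee and Zur~\cite{ELZ} and Allen, Caro, Chen, Gur and Lowe~\cite{ACCGL} prove that certification \emph{without inverse evolution} needs time $\Omega(\min\{1/\epsilon^2,\sqrt d/\epsilon\})$ for $M=1$, under arbitrary control.
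This also applies to the original model of~\cite{FKMSTZ}, but it does not measure the cost of autonomy, since a trusted target does not remove the difficulty.
It requires an unknown alternative, and it disappears when inverse evolution is allowed.
Our bounds hold with inverse evolution and a known alternative.
Moreover, our drift has operator norm $\bigO(\epsilon)$, and a trusted $e^{iH_0t}$ detects any such drift, even an unknown one, in forward time $\bigO(1/\epsilon)$ (Section~\ref{sec:upper}).
The separation is therefore due to the missing implementation of the target.

Several ingredients of the proof come from other settings.
The effect itself resembles the resampling bound for random oracles~\cite{GHHM}, where an algorithm that does not know the oracle gains no quadratic speedup in noticing a change.
Our use of tensor powers is in the spirit of multi-instance arguments against advice~\cite{CGLQ}.
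Complex Gaussian noise has been used to prove Bernstein--Markov inequalities in~\cite{EI}.
Concentration for random sums of noncommuting terms, followed by a union bound over circuits, appears in~\cite{ACKK}.
The main new estimate is Proposition~\ref{prop:tail}.
Its dependence on the failure probability is what makes Theorem~\ref{thm:library} tight.

\section{Hamiltonian certification lower bound}

We describe the hard instance in Section~\ref{sec:instance} and analyze a fixed experiment in Section~\ref{sec:single}.
Section~\ref{sec:protocols} treats adaptive protocols over a library, and Section~\ref{sec:pulses} reduces $G$-gate protocols to that case.

\subsection{The hard instance}\label{sec:instance}

Given Hermitian matrices $A_1,\dots,A_k$, write $A(x)=\sum_ax_aA_a$.
Below, $g,h,h'$ are independent standard Gaussian vectors in $\mathbb R^k$.
Two parameters govern the analysis:
\begin{equation}
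\mu=\E\norm{A(g)},\qquad v=\max_{x\in\mathbb R^k,\ \norm{x}_2=1}\norm{A(x)}.
\end{equation}
We need a short list of Pauli operators for which $v$ is much smaller than $\mu$.
Appendix~\ref{app:pauli} derives the following from a theorem of Liu~\cite{Liu}.

\begin{lemma}\label{lem:pauli}
There is a constant $C_0\ge1$ such that, for all sufficiently large $n$, there are distinct nonidentity $n$-qubit Pauli operators $P_1,\dots,P_k$, with $d/4\le k\le C_0n^6d$, for which $A_a=P_a/\sqrt k$ satisfies $v\le2/\sqrt d$ and $\mu\le13$.
\end{lemma}

For $0<\theta\le1$, the hard pair is, up to a common scale,
\begin{equation}\label{eq:pair}
H_0=A(g),\qquad H_1=A(g_\theta),\qquad g_\theta=g\cos\theta+h\sin\theta .
\end{equation}
An experiment that does not cancel $H_0$ sees the drift scrambled about once per unit time.
One therefore expects the outputs to separate like a random walk, by an angle of order $\theta\sqrt t$.
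We will show that this holds for $2^S$ experiments at once, up to times of order $d/S$.

For unit vectors, let $\angle(\psi,\phi)=\arccos\abs{\braket{\psi}{\phi}}$ be the Fubini--Study distance, and abbreviate $\angle_E=\angle(\psi_E(H_0),\psi_E(H_1))$.
For an experiment of duration $t$, Duhamel's formula along the segment from $H_0$ to $H_1$ gives
\begin{equation}\label{eq:lipschitz}
\norm{\psi_E(H_1)-\psi_E(H_0)}\le t\norm{H_1-H_0},\qquad \angle_E\le t\norm{H_1-H_0}.
\end{equation}
We also use Gaussian concentration~\cite[Theorems 5.5 and 5.6]{BLM}: if $f:\mathbb R^k\to\mathbb R$ is $\ell$-Lipschitz and $s\ge0$, then
\begin{equation}\label{eq:concentration}
\E e^{sf(g)}\le e^{s\E f(g)+s^2\ell^2/2},\qquad \Pr[f(g)\ge\E f(g)+s]\le e^{-s^2/(2\ell^2)}.
\end{equation}
The function $x\mapsto\norm{A(x)}$ is $v$-Lipschitz.

\subsection{Detailed analysis of a single experiment}\label{sec:single}

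In this subsection the Hermitian matrices $A_a$ are arbitrary.
Fix an experiment of duration $t$, and put $F(x)=\psi_E(A(x))$.
Then $F$ is an entire vector-valued function on $\mathbb C^k$, and for real $x,y$,
\begin{equation}\label{eq:growth}
\norm{F(x)}=1,\qquad \norm{F(x+iy)}\le e^{t\norm{A(y)}}.
\end{equation}
Indeed, $\norm{e^X}\le e^{\norm{X+X^\dagger}/2}$ for every matrix $X$, and the Hermitian part of $-i\tau A(x+iy)\otimes B$ is $\tau A(y)\otimes B$.
By Cauchy's estimates, each partial derivative of $F$ is bounded on $\mathbb R^k$.

Expand $F=\sum_\gamma\widehat F_\gamma\,\chi_\gamma$ in the orthonormal Hermite polynomials $\chi_\gamma$ of the Gaussian measure, indexed by $\gamma\in\mathbb N^k$; see~\cite[Chapter 11]{ODonnell}.
Since $\sum_\gamma\norm*{\widehat F_\gamma}^2=1$, we can define a random integer $K$, the \emph{Hermite degree} of $F$, by
\begin{equation}
\Pr[K=j]=\sum_{\abs{\gamma}=j}\norm*{\widehat F_\gamma}^2 .
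\end{equation}

\begin{lemma}[Degree bound]\label{lem:degree}
If an entire function $F$ satisfies~\eqref{eq:growth}, then its Hermite degree satisfies $\ln\E2^K\le2\mu t+v^2t^2$.
\end{lemma}

\begin{proof}
Define $F^\#(x)=\E_hF(\sqrt2\,x+ih)$ for real $x$.
By~\eqref{eq:concentration} and~\eqref{eq:growth}, $\norm*{F^\#(x)}\le e^{\mu t+v^2t^2/2}$ for every $x$.
The noise operator $(\mathcal Uf)(x)=\E_{h'}f((x+h')/\sqrt2)$ multiplies $\chi_\gamma$ by $2^{-\abs{\gamma}/2}$, and
\begin{equation}
(\mathcal UF^\#)(x)=\E_{h,h'}F(x+h'+ih)=F(x).
\end{equation}
The last equality is the mean value property, since the law of $h'+ih$ is invariant under multiplication by a phase.
Integrability follows from~\eqref{eq:growth}.
Thus $F^\#$ has Hermite coefficients $2^{\abs{\gamma}/2}\widehat F_\gamma$, and Parseval's identity gives $\E2^K=\E\norm*{F^\#(g)}^2\le e^{2\mu t+v^2t^2}$.
\end{proof}

The lemma bounds the average sensitivity of an experiment.
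A protocol selects its experiments after seeing $g$ and $h$, so we need tail bounds as well.

\begin{proposition}[Sensitivity of a fixed experiment]\label{prop:tail}
Fix an experiment $E$ of duration $t$, an integer $p\ge1$, and $0<\theta\le1$.
For the random pair~\eqref{eq:pair}, each of the following holds with probability at least $1-2^{-p}$:
\begin{align}
\angle_E^2&\le16\,\theta^2\,(1+2\mu t+pv^2t^2),\label{eq:short}\\
\cos\angle_E&\ge\exp\bigl(-\tfrac32\theta^2(2\mu t+v^2t^2)\bigr)-3vt\sqrt p.\label{eq:long}
\end{align}
\end{proposition}

In~\eqref{eq:short}, the parameter $p$ multiplies only the term with the small coefficient $v^2$.
Inequality~\eqref{eq:long} is needed only for the dependence on $\delta$.

\begin{proof}
Put $\lambda=1+2\mu t+pv^2t^2$ and $\Phi=F^{\otimes p}$.
The function $\Phi$ satisfies~\eqref{eq:growth} with $pt$ in place of $t$.
By Lemma~\ref{lem:degree}, its Hermite degree $K_p$ has $\E2^{K_p}\le e^{p\lambda}$.
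As $\lambda\ge1$, Jensen's inequality gives $\E2^{K_p/\lambda}\le e^p$.
Using $\binom jp\le j^p/p!\le(\lambda/\ln2)^p\,2^{j/\lambda}$, we obtain
\begin{equation}\label{eq:binomial}
\E\binom{K_p}{p}\le\left(\frac{e\lambda}{\ln2}\right)^p\le(4\lambda)^p.
\end{equation}

Next we relate this quantity to the first derivative of $F$.
Let $\Pi_x=I-F(x)F(x)^\dagger$, and write $\partial_\zeta=\sum_a\zeta_a\partial_a$ for $\zeta\in\mathbb C^k$.
Expand $\partial_\zeta^p\Phi(x)$ by the product rule.
The projector $\Pi_x^{\otimes p}$ annihilates every term in which some tensor factor is undifferentiated, so
\begin{equation}\label{eq:leibniz}
\Pi_x^{\otimes p}\,\partial_\zeta^p\Phi(x)=p!\,\bigl(\Pi_x\partial_\zeta F(x)\bigr)^{\otimes p}.
\end{equation}
Take $\zeta=h+ih'$.
The monomials $\zeta^\alpha$ are orthogonal, with $\E\abs{\zeta^\alpha}^2=2^{\abs{\alpha}}\alpha!$, and $\partial_\zeta^p=\sum_{\abs{\alpha}=p}(p!/\alpha!)\,\zeta^\alpha\partial^\alpha$.
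Also, $\partial^\alpha\chi_\gamma=\sqrt{\gamma!/(\gamma-\alpha)!}\;\chi_{\gamma-\alpha}$ for $\alpha\le\gamma$, and the derivative vanishes otherwise.
The Hermite series of $\Phi$ may be differentiated term by term in $L^2$, because the derivatives of $\Phi$ are bounded.
Hence~\eqref{eq:leibniz} gives
\begin{subequations}\label{eq:moment}
\begin{align}
\E\norm{\Pi_g\partial_\zeta F(g)}^{2p}
&\le\frac{\E\norm*{\partial_\zeta^p\Phi(g)}^2}{(p!)^2}
=2^p\sum_{\abs{\alpha}=p}\frac{\E\norm{\partial^\alpha\Phi(g)}^2}{\alpha!}\\
&=2^p\sum_\gamma\norm*{\widehat\Phi_\gamma}^2\sum_{\abs{\alpha}=p}\prod_a\binom{\gamma_a}{\alpha_a}
=2^p\,\E\binom{K_p}{p},
\end{align}
\end{subequations}
where the last step is Vandermonde's identity.
Since $\partial_hF=\E_{h'}\partial_\zeta F$, Jensen's inequality together with~\eqref{eq:binomial} and~\eqref{eq:moment} yields
\begin{equation}\label{eq:real}
\E\norm{\Pi_g\partial_hF(g)}^{2p}\le(8\lambda)^p.
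\end{equation}

We pass to a finite drift by the rotation argument of Maurey and Pisier~\cite{Pisier}.
For each $u$, the vector $g_u=g\cos u+h\sin u$ and its derivative $\dot g_u$ are independent standard Gaussians.
Bounding distance by path length gives
\begin{equation}
\angle_E\le\int_0^\theta\norm{\Pi_{g_u}\partial_{\dot g_u}F(g_u)}\,du .
\end{equation}
Minkowski's inequality and~\eqref{eq:real} imply $\E\angle_E^{2p}\le(8\theta^2\lambda)^p$.
Markov's inequality now proves~\eqref{eq:short}.

For~\eqref{eq:long}, let $f(g,h)=\operatorname{Re}\braket{F(g)}{F(g_\theta)}$, which is at most $\cos\angle_E$.
The vectors $g$ and $g_\theta$ have correlation $\cos\theta$, so $\E f=\E(\cos\theta)^K$.
We use the elementary bound
\begin{equation}\label{eq:cos}
\cos u\ge e^{-u^2}\qquad(0\le u\le1).
\end{equation}
By Jensen's inequality and Lemma~\ref{lem:degree}, $\E f\ge e^{-\theta^2\E K}$ and $\E K\le\frac32(2\mu t+v^2t^2)$.
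By~\eqref{eq:lipschitz}, $f$ is $2vt$-Lipschitz in $(g,h)$.
It therefore falls more than $3vt\sqrt p$ below its mean with probability at most $e^{-9p/8}\le2^{-p}$.
\end{proof}

\subsection{Adaptive protocols over a library}\label{sec:protocols}

\begin{proposition}[A hard pair for a library]\label{prop:pair}
Let $n\ge n_0$ and $0<\theta\le1$.
Fix a library of size at most $2^S$, where $S\ge1$ is an integer, and put $p=S+4$.
There are traceless Hamiltonians $H_0,H_1$, each with at most $C_0n^6d$ Pauli terms, such that
\begin{equation}\label{eq:norms}
\norm{H_0},\norm{H_1}\le14,\qquad \theta/2\le\norm{H_1-H_0}_F\le\norm{H_1-H_0}\le14\theta .
\end{equation}
Moreover, for every $t\le d/p$, every experiment $E$ in the library of duration at most $t$ satisfies
\begin{equation}\label{eq:library}
\angle_E^2\le500\,\theta^2t,\qquad \cos\angle_E\ge e^{-45\theta^2t}-6t\sqrt{p/d}.
\end{equation}
\end{proposition}

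\begin{proof}
Draw the pair~\eqref{eq:pair} using the operators of Lemma~\ref{lem:pauli}.
We have $g_\theta-g=2\sin(\theta/2)\,g'$ for a standard Gaussian vector $g'$, and $0.95\,\theta\le2\sin(\theta/2)\le\theta$.
By~\eqref{eq:concentration}, each of $\norm{A(g)}$, $\norm{A(g_\theta)}$ and $\norm{A(g')}$ exceeds $14$ with probability at most $e^{-d/8}$.
Also, $\norm{A(g')}_F=\norm{g'}_2/\sqrt k$ tends to $1$ in probability.
So~\eqref{eq:norms} holds with probability at least $3/4$ once $n_0$ is large enough.

By a union bound, \eqref{eq:short} and~\eqref{eq:long} hold for the whole library except with probability $2\cdot2^{S-p}=1/8$.
Fix a pair for which all these events occur.
Both bounds in~\eqref{eq:library} weaken as $t$ grows, so we may take $t$ to be the duration of $E$.
For $1\le t\le d/p$, \eqref{eq:short} gives $\angle_E^2\le16\theta^2(t+26t+4t)\le500\theta^2t$.
For $t\le1$, \eqref{eq:lipschitz} gives $\angle_E^2\le196\theta^2t$.
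The second bound follows from~\eqref{eq:long}, since $2\mu t+v^2t^2\le30t$ for $t\le d$.
\end{proof}

Adaptivity is handled by a standard fidelity argument.

\begin{lemma}\label{lem:compose}
Suppose that every allowed experiment of duration $t\le T$ has $\cos\angle_E\ge e^{-\kappa t}$.
Consider a protocol of total evolution time at most $T$ whose readout memory starts in the same state under both hypotheses.
Then the distributions $\pi_0,\pi_1$ of its answer satisfy
\begin{equation}\label{eq:affinity}
\sum_z\sqrt{\pi_0(z)\pi_1(z)}\ge e^{-\kappa T}.
\end{equation}
In particular, their total variation distance is at most $\sqrt{2\kappa T}$, and error at most $\delta\le1/3$ under both hypotheses requires $\kappa T=\Omega(\ln(1/\delta))$.
\end{lemma}

\begin{proof}
For a record $w$, let $t(w)$ be the evolution time used, and let $\rho_b^w$ be the unnormalized memory state under $H_b$.
Consider
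\[
\sum_we^{\kappa t(w)}\norm{\sqrt{\rho_0^w}\sqrt{\rho_1^w}}_1,
\]
summed over the records after a given number of steps, including runs that have already stopped.
The sum is initially $1$.
Appending an experiment of duration $t$ multiplies its term by $e^{\kappa t}\cos\angle_E\ge1$.
Applying an instrument cannot decrease the sum, because root fidelity is monotone under channels and additive over direct sums.
So the sum is always at least $1$.
Since $t(w)\le T$, discarding everything but the answer gives~\eqref{eq:affinity}, after a limit if the number of steps is unbounded.

The total variation distance is then at most $\sqrt{1-e^{-2\kappa T}}\le\sqrt{2\kappa T}$.
If both errors are at most $\delta$, the left side of~\eqref{eq:affinity} is at most $2\sqrt{\delta(1-\delta)}$.
This gives $2\kappa T\ge-\ln(4\delta(1-\delta))$, which is $\Omega(\ln(1/\delta))$ for $\delta\le1/3$.
\end{proof}

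We return to physical units by multiplying both Hamiltonians by
\begin{equation}\label{eq:scale}
\sigma=2\epsilon/\theta.
\end{equation}
If $\theta\ge28\epsilon/M$, then~\eqref{eq:norms} shows that the scaled pair is admissible and that its difference has operator norm at most $28\epsilon$.
Evolution under the scaled pair for time $T$ is evolution under the original pair for time $\sigma T$.

\begin{proof}[Proof of Theorem~\ref{thm:library}\textup{(a)}]
Take $\theta=\max\{28\epsilon/M,\sqrt{S/d}\}\le1$.
Multiply all query times in the library by $\sigma$, and apply Proposition~\ref{prop:pair}.
Let $t_0=1/(500\theta^2)$, so that $t_0\le d/(S+4)$.
By~\eqref{eq:cos} and~\eqref{eq:library}, experiments of duration $t\le t_0$ have $\cos\angle_E\ge e^{-500\theta^2t}$.
Either $\sigma T>t_0$, or Lemma~\ref{lem:compose} applies.
In both cases $\sigma T=\Omega(\theta^{-2})$, so $T=\Omega(1/(\epsilon\theta))=\Omega(T_*)$.
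\end{proof}

\subsection{Unlimited single-qubit control}\label{sec:pulses}

A $G$-gate experiment can contain arbitrarily many pulses, so these experiments cannot be counted directly.
We first replace the pulses by a bounded number of random samples.
Sampling a rapidly varying Hamiltonian in order to count the reachable states is an idea of Poulin, Qarry, Somma and Verstraete~\cite{PQSV}; see also~\cite{Campbell}.

\begin{lemma}[Compressing the pulses]\label{lem:compress}
For integers $G\ge0$ and $L\ge1$, there is a library of size at most $2^S$, with
\[
S=\bigO\bigl(n(G+L)\log(2n(G+L))\bigr),
\]
that has the following property.
For all $H_0,H_1$ of norm at most $14$ and every $G$-gate experiment $E$ of duration $t\le L$, the library contains an experiment $E'$ of duration at most $t$ with
\begin{equation}
\abs{\angle_E-\angle_{E'}}\le\frac{100\max\{t,1\}}{\sqrt L}.
\end{equation}
\end{lemma}

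\begin{proof}
Move all single-qubit gates to the end of the circuit, where they do not affect $\angle_E$ and can be deleted.
This conjugates each two-qubit gate into another gate on the same two qubits.
The queries become an evolution, for $0\le s\le t$, under a piecewise constant generator
\[
X(s)=U(s)^\dagger HU(s)\otimes B(s).
\]
Here $U(s)$ is a product of $n$ single-qubit unitaries, and $B(s)$ is a Hermitian contraction on the designated qubit.
All other workspace qubits that meet no two-qubit gate stay in $\ket0$.
We may thus assume that there are $n+1+2G$ qubits.

Cut $[0,t]$ into $L$ equal pieces, and cut again at the times of the two-qubit gates.
This gives at most $G+L$ intervals, of lengths $\ell_j\le t/L\le1$.
Replace the propagator $W_j$ on interval $j$ by $\widetilde W_j=e^{-i\ell_jX(s_j)}$, where the $s_j$ are independent and uniform in their intervals.
The first-order terms of $W_j$ and $\E\widetilde W_j$ agree, and each remainder has norm at most $(14\ell_j)^2/2$.
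Let $\psi$ and $\widetilde\psi$ be the outputs before and after the replacement.
Independence and a telescoping sum of contractions give
\[
\norm*{\E\widetilde\psi-\psi}\le196\sum_j\ell_j^2\le196\,t^2/L.
\]
Both outputs are unit vectors, so
\begin{equation}
\E\norm*{\widetilde\psi-\psi}^2=2\operatorname{Re}\braket*{\psi}{\psi-\E\widetilde\psi}\le392\,t^2/L .
\end{equation}
Adding these bounds for $H=H_0$ and $H=H_1$ shows that one choice of the $s_j$ moves each of the two outputs by at most $28t/\sqrt L$.

Now set $\eta=1/(31n(G+L)\sqrt L)$.
Round each two-qubit gate, each single-qubit factor of $U(s_j)$, and each $B(s_j)$ to a fixed $\eta$-net in operator norm.
Round each $\ell_j$ down to a multiple of $\eta$.
Call the resulting experiment $E'$.
The rounding moves each output by at most
\[
G\eta+(G+L)(2n+14+14)\eta\le1/\sqrt L.
\]
The Fubini--Study distance is at most $\pi/2$ times the Euclidean distance.
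The triangle inequality therefore gives $\abs{\angle_E-\angle_{E'}}\le29\pi\max\{t,1\}/\sqrt L$.

Finally, $E'$ is a sequence of at most $2G+L$ operations.
There are $(n+1+2G)^2(\bigO(1/\eta))^{16}$ possible rounded gates and $(\bigO(1/\eta))^{4n+5}$ possible rounded queries.
The set of all such sequences is the required library.
It does not depend on $H_0$ or $H_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gates}]
Let $n$ be the largest integer with $C_0n^62^n\le m$.
For $C$ large enough, $n_0\le n\le\log m$ and $d/n^2=\Omega(m/\log^8m)$.
Set $\theta=28/R$, so that $\sigma=M/14$.
We apply Proposition~\ref{prop:pair} to the library of Lemma~\ref{lem:compress}, with $L$ chosen below.
In both parts the hypothesis ensures that $G+L\le d$.
Hence $p=S+4=\bigO(n^2(G+L))$, and
\begin{equation}\label{eq:budget}
\frac pd=\bigO\left(\frac{(G+L)\log^8m}{m}\right).
\end{equation}

(a) Take $L=\lceil\theta^{-4}\rceil\le R^4$.
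By~\eqref{eq:budget} and the hypothesis, $d/p\ge\theta^{-2}$ for $C$ large enough.
For a $G$-gate experiment of duration $1\le t\le\theta^{-2}$, Lemma~\ref{lem:compress} and~\eqref{eq:library} give
\begin{equation}
\angle_E\le23\,\theta\sqrt t+100\,\theta^2t\le123\,\theta\sqrt t .
\end{equation}
The same final bound holds for $t\le1$, by~\eqref{eq:lipschitz}.
Put $C_1=123^2$.
By~\eqref{eq:cos}, every $G$-gate experiment satisfies
\begin{equation}\label{eq:rate}
\cos\angle_E\ge e^{-C_1\theta^2t}\qquad\text{if its duration is }t\le1/(C_1\theta^2).
\end{equation}
Either $\sigma T>1/(C_1\theta^2)$, or Lemma~\ref{lem:compose} applies.
In both cases $\sigma T=\Omega(\theta^{-2})$, that is, $T=\Omega(M/\epsilon^2)$.

(b) Put $Q=\theta^{-2}\ln(1/\delta)\ge1$, and take $L=\lceil(400Q/\delta)^2\rceil$.
Since $Q\le R^2/(784\delta)$, we have $L\le(R/\delta)^4$.
By~\eqref{eq:budget} and the hypothesis, $p/d\le(\delta/R)^4\le(\delta/(24Q))^2$ for $C$ large enough.
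In particular, $L\ge\theta^{-4}$ and $d/p\ge Q\ge\theta^{-2}$, so~\eqref{eq:rate} holds again.

For a $G$-gate experiment of duration $t\le Q/45$, we have $e^{-45\theta^2t}\ge\delta$.
Lemma~\ref{lem:compress} and the second bound in~\eqref{eq:library} give
\begin{equation}
\cos\angle_E\ge e^{-45\theta^2t}-6Q\sqrt{p/d}-\frac{100Q}{\sqrt L}\ge e^{-45\theta^2t}-\frac\delta2\ge\frac12e^{-45\theta^2t}.
\end{equation}
If $t\ge1/(C_1\theta^2)$, then $1/2\ge e^{-C_1\theta^2t}$.
Together with~\eqref{eq:rate}, this shows that $\cos\angle_E\ge e^{-(C_1+45)\theta^2t}$ for all $t\le Q/45$.
Either $\sigma T>Q/45$, or Lemma~\ref{lem:compose} gives $\sigma T=\Omega(Q)$.
In both cases $T=\Omega(M\ln(1/\delta)/\epsilon^2)$.
\end{proof}

\section{Hamiltonian changepoint detection}

A detector with small delay must be likely to stop soon after a change, whatever it has seen before.
Over so short a window it can hardly tell whether the change took place, so it is also likely to stop without one.

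\begin{proof}[Proof of Theorem~\ref{thm:delay}]
In physical units, \eqref{eq:rate} says that $\cos\angle_E\ge e^{-\kappa t}$ for every $G$-gate experiment of duration $t\le1/\kappa$, where $\kappa=56C_1\epsilon^2/M$.
Suppose that $D\le1/(128\kappa)$.
We show that $\E_\infty[T]\le10D$.

Fix a record that has positive probability under $H_0$ and contains no alarm.
It determines the next experiment.
That experiment has duration at most $D$, because the change could occur just before it.

Continue the detector from this record, but halt it before any experiment that would raise the additional evolution time above $4D$.
If the change occurs at the start of this continuation, Markov's inequality shows that an alarm is raised with probability at least $3/4$.
The readout memory starts in the same state whether or not the change occurs.
By Lemma~\ref{lem:compose}, the two alarm probabilities differ by at most $\sqrt{8\kappa D}\le1/4$.
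Without a change, the continuation thus raises an alarm with probability at least $1/2$.

Divide a run without a change into blocks.
A block ends at an alarm, or after the first step at which its evolution time exceeds $4D$.
Each block lasts at most $5D$.
Conditioned on the past, it contains an alarm with probability at least $1/2$.
The expected number of blocks is at most $2$, and so $\E_\infty[T]\le10D$.
\end{proof}

\section{Matching protocols}\label{sec:upper}

The upper bounds use two familiar experiments and an unrestricted readout.
The first is the Bell-pair comparison mentioned in~\cite[Section 1.2]{FKMSTZ}.
The second freezes one state by the quantum Zeno effect and measures its phase; see~\cite{WCC} for a related use of Zeno dynamics in discrimination.

\begin{proposition}\label{prop:upper}
Let $H_0,H_1$ be an admissible $n$-qubit pair.
\begin{enumerate}[label=\textup{(\alph*)}]
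\item One $n$-gate experiment of duration $1/(2M)$, with a readout depending only on $H_0$, always accepts $H_0$ and rejects $H_1$ with probability at least $\epsilon^2/(16M^2)$.
The experiment does not depend on the pair.
\item If the pair is known, it can be distinguished with error at most $1/3$ in time $\pi/\epsilon$, using $\bigO(2^nM^2/\epsilon^2)$ two-qubit gates.
\end{enumerate}
\end{proposition}

\begin{proof}
Write $\Delta=H_1-H_0$.

(a) Evolve half of $n$ Bell pairs for time $\tau=1/(2M)$, and project onto the output expected under $H_0$.
Under $H_1$, the rejection probability is $1-\abs{\Tr W/d}^2$, where $W=e^{iH_0\tau}e^{-iH_1\tau}$.
This is the squared Frobenius norm of the traceless part of $W$.
Now
\[
W=I-i\int_0^\tau e^{iH_0s}\Delta e^{-iH_1s}\,ds,
\]
and the integrand differs from $\Delta$ by at most $2Ms\norm{\Delta}_F$ in Frobenius norm.
Hence $\norm{W-I+i\tau\Delta}_F\le\tau\norm{\Delta}_F/2$.
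Since $\Delta$ is traceless, the traceless part of $W$ has norm at least $\tau\norm{\Delta}_F/2\ge\epsilon/(4M)$.

(b) For a unit vector $\phi$, let $Z_\phi=2\ketbra{\phi}-I$ and $B=\ketbra{1}$.
By the Lie--Trotter formula, for $\norm{H}\le M$,
\begin{equation}
\left(Z_\phi\,e^{-i\frac t{2r}H\otimes B}\right)^{2r}=e^{-it\overline H\otimes B}+\bigO(M^2t^2/r),\qquad \overline H=\tfrac12(H+Z_\phi HZ_\phi).
\end{equation}
The vector $\phi$ is an eigenvector of $\overline H$ with eigenvalue $\ev{H}{\phi}$.
On the input $\ket\phi\ket+$, the outputs under $H_0$ and $H_1$ therefore have overlap
\begin{equation}\label{eq:zeno}
\abs{\cos\bigl(t\ev{\Delta}{\phi}/2\bigr)}+\bigO(M^2t^2/r).
\end{equation}
Choose $\phi$ with $\abs{\ev{\Delta}{\phi}}=\norm{\Delta}\ge\epsilon$, and take $t=\pi/\norm{\Delta}$.
With $r=\bigO(M^2/\epsilon^2)$, the overlap is at most $3/4$.
The Helstrom measurement then errs with probability less than $1/3$ under each hypothesis.
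Preparing $\phi$ and applying $Z_\phi$ each take $\bigO(2^n)$ two-qubit gates~\cite{MVBS}.
\end{proof}

Repeating the experiment in (a) certifies $H_0$ in time $\bigO(M\ln(1/\delta)/\epsilon^2)$.
Stopping at the first rejection gives a detector with delay $\bigO(M/\epsilon^2)$ and no false alarms under $H_0$.
If a trusted $e^{iH_0t}$ is available and $\norm{H-H_0}\le28\epsilon$, one can simulate $H-H_0$ by Trotterization and apply (a) with target $0$ and norm bound $28\epsilon$.
This takes forward time $\bigO(1/\epsilon)$ at constant error.

To interpolate between the two parts of the proposition, we choose $\phi$ from a subspace of dimension about $S$.

\begin{proof}[Proof of Theorem~\ref{thm:library}\textup{(b)}]
Put $s=\lfloor S/14\rfloor$, so that $S/28\le s\le d$.
For a Haar-random projector $\Pi$ of rank $s$, unitary invariance gives $\E[\Pi\otimes\Pi]=aI+b\,\mathrm{SWAP}$.
Taking traces against $I$ and $\mathrm{SWAP}$ yields $a=s(sd-1)/(d(d^2-1))$.
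For traceless $\Delta$, it follows that
\begin{equation}
\E\Tr\bigl[(\Pi\Delta\Pi)^2\bigr]=a\Tr\Delta^2\ge\frac{s^2}{d+1}\norm{\Delta}_F^2 .
\end{equation}
By Carath\'eodory's theorem, $\E[\Pi\otimes\Pi]$ is a convex combination of at most $d^4+1$ operators $\Pi_i\otimes\Pi_i$, with each $\Pi_i$ a projector of rank $s$.
For every admissible pair, with $\Delta=H_1-H_0$, one of these projectors thus has $\norm{\Pi_i\Delta\Pi_i}\ge\epsilon\sqrt{s/(d+1)}$.

In the unit sphere of the range of each $\Pi_i$, fix a $1/4$-net of size at most $81^s$.
Such a net captures at least half the norm of any Hermitian form.
So, for every admissible pair, some net vector $\phi$ satisfies
\begin{equation}
\omega\le\abs{\ev{\Delta}{\phi}}\le2M,\qquad \omega=\frac\epsilon2\sqrt{\frac s{d+1}} .
\end{equation}

For each net vector, define one experiment.
It prepares $\phi$ and runs the sequence from Proposition~\ref{prop:upper}(b) for the times $t_j=2^{-j}\pi/\omega$, with a fresh control qubit for each $j$.
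The index runs from $0$ to the first $j$ with $t_j\le\pi/(2M)$.
The total duration is at most $2\pi/\omega=\bigO(\sqrt{d/S}/\epsilon)$.
For the vector $\phi$ above, some $t_j\abs{\ev{\Delta}{\phi}}$ lies in $[\pi/2,\pi]$.
In the limit of many Trotter steps, the overlap of the two outputs is the product of the cosines in~\eqref{eq:zeno}, and so is at most $1/\sqrt2$.
The convergence is uniform over admissible pairs.
A fixed number of steps therefore makes the overlap at most $3/4$, which suffices.

Finally, add the experiment of Proposition~\ref{prop:upper}(a), which achieves time $\bigO(M/\epsilon^2)$ by repetition.
The library has at most $(d^4+1)81^s+1\le2^{4n+1+7s}\le2^S$ members.
\end{proof}

\appendix

\section{Choice of Pauli operators}\label{app:pauli}

We use the following special case of the restricted isometry theorem for Pauli measurements.
It is the upper inequality of that theorem for rank-one projectors, with isometry constant $1/3$.

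\begin{theorem}[{\cite[Theorem 2.1]{Liu}}]\label{thm:liu}
There is an integer constant $C_0\ge1$ such that the following holds for all sufficiently large $n$.
Draw $k'=C_0n^6d$ operators $P'_1,\dots,P'_{k'}$ independently and uniformly from $\{I,X,Y,Z\}^{\otimes n}$.
With probability at least $1/2$, every unit vector $\phi$ satisfies
\[
\sum_{i=1}^{k'}\ev{P'_i}{\phi}^2\le\frac{2k'}{d}.
\]
\end{theorem}

\begin{proof}[Proof of Lemma~\ref{lem:pauli}]
Each draw equals the identity or an earlier draw with probability at most $k'/d^2$.
By Markov's inequality, the probability that more than half of the draws do so is at most $2k'/d^2$, which tends to zero.
Hence some sample satisfies the conclusion of Theorem~\ref{thm:liu} and contains $k\ge k'/2$ distinct nonidentity operators $P_1,\dots,P_k$.
For these operators,
\begin{equation}
v^2=\max_{\norm{\phi}=1}\ \max_{\norm{x}_2=1}\ev{A(x)}{\phi}^2=\max_{\norm{\phi}=1}\frac1k\sum_{a=1}^k\ev{P_a}{\phi}^2\le\frac4d .
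\end{equation}

To bound $\mu$, take a $1/4$-net $\mathcal N$ of the unit sphere in $\mathbb C^d$, of size at most $81^d$.
Then $\norm{A(g)}\le2\max_{\phi\in\mathcal N}\abs{\ev{A(g)}{\phi}}$.
Each $\ev{A(g)}{\phi}$ is a centered Gaussian of variance at most $v^2$.
The standard bound on the expected maximum of Gaussians gives
\[
\mu\le2v\sqrt{2\ln(2\cdot81^d)}\le4\sqrt{2\ln162}<13.\qedhere
\]
\end{proof}

\end{document}
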